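\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ts}{\theta^{*}}
\newcommand{\hth}{\hat{\theta}}
\DeclareMathOperator{\cost}{cost}

\title{Near-Optimal Policies for the General Selective Labels Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under selective labels, outcomes are observed only for individuals who are accepted. The Bayes-optimal acceptance policy is known when individuals have no features, or when features divide them into unrelated groups. This paper treats the general problem, with an arbitrary feature distribution and an arbitrary prior over $M$ models of the success probability. A polynomial-time policy is constructed whose regret is within a polylogarithmic factor of the Bayes-optimal regret on the same instance, for all horizons and discount factors at once. The only additive term is polylogarithmic on average over the cost of acceptance. Both qualifications are necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$: a logarithmic factor cannot be avoided on a whole interval of costs, and at exceptional costs even an almost polynomial factor is out of reach.
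\end{abstract}

\section{Introduction}
\label{sec:intro}

A lender sees repayment only on the loans it makes, and an employer sees the work only of those it hires. Such \emph{selective labels} \cite{lakkaraju} tie learning to deciding. A policy that rejects everyone who currently looks unprofitable may never find out that it is wrong \cite{kilbertus}, while a policy that explores pays for each unsuccessful acceptance.

Wei \cite{wei20} formulated this trade-off as an online Bayesian problem and solved the homogeneous case, in which individuals have no features. The solution extends to finitely many feature values with independent priors \cite{wei21}. The stated goal of that work is the general problem, in which one individual's outcome carries information about individuals with different features. For this case \cite{wei21} proposes heuristics. The general guarantees available elsewhere are worst-case bounds. For example, Thompson sampling has regret $O(\sqrt{N\log M})$ over $N$ individuals when there are $M$ candidate models \cite{rvr16}. Such a bound says little about optimality, because the optimal regret of a given instance can lie anywhere between a constant and $\sqrt N$. Section~\ref{sec:general} recalls an instance where the optimum is $O(\log^2N)$ and the standard policies all incur $\Omega(\sqrt N)$.

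This paper asks how close an efficient policy can come to the Bayes-optimal one, instance by instance, with no assumption on the features or on the correlations in the prior. The answer depends on one scalar, the cost $c$ of an acceptance.

Section~\ref{sec:typical} constructs a polynomial-time policy whose regret at every horizon $N$ is
\[
O\bigl(\log^7(MN)\bigr)\cdot\bigl(\text{optimal regret}+A(c)\bigr),\qquad\text{where }\int_0^1A(c)\,dc\le1.
\]
The same policy has the corresponding guarantee for every discount factor. No separation between models is required, and the feature space may be infinite. The main obstacle is posed by individuals whose success probability is close to $c$, since accepting them can be costly long before it is informative. For any fixed belief, this cost is small on average over $c$. Beliefs ordinarily depend on $c$, however, which invalidates the averaging. The central idea is to explore in such a way that the policies for all values of $c$ pass through the \emph{same} sequence of beliefs and differ only in where they stop.

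Section~\ref{sec:hard} shows that the result has the right form. At exceptional costs, no efficient policy achieves even an almost polynomial factor. A logarithmic factor is unavoidable throughout an interval of costs.

\paragraph{Other related work}
In online learning, selective labels are known as apple tasting \cite{hll}. Worst-case rates are studied in \cite{raman,chase}, fairness constraints in \cite{bechavod}, and Bayesian policies in \cite{grant}. Comparisons with the Bayes-optimal policy have been made in particular models. Myopic policies are asymptotically optimal in certain one-armed bandits with covariates \cite{woodroofe,sarkar} and in isotropic high-dimensional Gaussian bandits \cite{singhvi}. Thompson sampling approximately minimizes mistakes in some bandits with independent arms \cite{guha}. The closest result in spirit is \cite{raghavan}, where a batched greedy policy nearly matches the best Bayesian regret in linear bandits with Gaussian priors and randomly perturbed contexts. Theorem~\ref{thm:main} can also be read as a smoothed analysis \cite{spielman}, in which a single number is perturbed and everything else is arbitrary. For general model classes, the theory in \cite{foster} concerns minimax regret, and that in \cite{graves,wagenmaker} concerns the coefficient of $\log N$, with remainders that depend on gaps.

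The proof borrows from competitive active learning \cite{hegedus,dasgupta,price}, notably the device of running an optimal strategy against the majority answer, and from the dual analysis of greedy set cover \cite{chvatal}. In active learning the cost of a query is known. Here it depends on the unknown model, which is the source of both the obstacle above and the hardness.

\section{General problem formulation}
\label{sec:general}

The setting is that of \cite[Sec.~2]{wei20}, with group membership included among the features. Individuals $i=0,1,\dots$ have features $x_i\in\cX$ drawn independently from a distribution $P$. There is a set $\Theta$ of $M$ models, each specifying a success probability $p_\theta:\cX\to[0,1]$, and the true model $\ts$ is drawn from a prior $\mu$. A policy $\Pi$ chooses $t_i\in\{0,1\}$, possibly at random, from $x_i$ and its past observations. If $t_i=1$, it observes $y_i\sim\mathrm{Bernoulli}(p_{\ts}(x_i))$ and earns $y_i-c$, where $c\in(0,1)$. If $t_i=0$, it observes no outcome and earns nothing.

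Relative to a decision-maker who knows $\theta$, the expected loss from decision $t$ is
\[
\ell_\theta(x,t)=t\,(c-p_\theta(x))^++(1-t)\,(p_\theta(x)-c)^+ .
\]
The undiscounted and discounted \emph{regrets} are
\[
R_N(\Pi)=\E\sum_{i<N}\ell_{\ts}(x_i,t_i),\qquad R_\gamma(\Pi)=\E\sum_{i\ge0}\gamma^i\ell_{\ts}(x_i,t_i).
\]
Their infima over all policies are denoted $R_N^*(c)$ and $R_\gamma^*(c)$. Minimizing $R_\gamma$ is the same as maximizing the discounted utility of \cite{wei20}. We write $R_N(\Pi,\theta)$ for the regret given $\ts=\theta$, and $T=\lceil1/(1-\gamma)\rceil$.

An algorithm is given $\mu$ and $c$. It can evaluate $p_\theta(x)$ and draw unlabelled samples from $P$, and arithmetic is treated as exact. Priors with infinite support can be quantized, since moving each model by at most $\xi$ in $L^1(P)$ changes $R_N(\Pi)$ by at most $N^2\xi$. Below, $P[f]$ is the mean of $f$ under $P$, and $\lesssim$ hides absolute constants.

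The following example, a version of the revealing action in \cite{rvr18}, shows what a near-optimal policy must be able to do. Let $c\in[1/3,2/3]$. Half of the population is divided into $\sqrt N$ equal groups. One group, chosen uniformly, always succeeds, and the others always fail. The other half is divided into $\log_2\sqrt N$ equal types, and type $s$ succeeds with probability $1/4$ or $0$ according to bit $s$ of the index of the good group. Accepting $O(\log N)$ individuals of each type gives regret $O(\log^2N)$. Greedy, optimistic and Thompson sampling policies never accept these types, which are unprofitable under every model. They must search the groups or forgo the good one, and incur regret $\Omega(\sqrt N)$ either way.

\section{The problem with features}
\label{sec:features}

\subsection{Typical costs}
\label{sec:typical}

Say that $c$ has \emph{margin} $\eta>0$ if $|p_\theta(x)-c|\ge\eta$ for all $\theta$ and $x$.

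\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a policy $\Pi_c$, which handles the first $N$ individuals in time polynomial in $M$ and $N$, with the following property. For every $P$, $(p_\theta)$ and $\mu$, there is a function $A\ge0$ with $\int_0^1A(c)\,dc\le1$ such that, for all $c$, $N$ and $\gamma$,
\begin{align*}
R_N(\Pi_c)&\le C\log^7(3MN)\,\bigl(R_N^*(c)+A(c)\bigr),\\
R_\gamma(\Pi_c)&\le C\log^7(3MT)\,\bigl(R_\gamma^*(c)+A(c)\bigr).
\end{align*}
In particular $A(c)\le1/\delta$ outside a set of costs of measure at most $\delta$. Moreover $A(c)\le1/\eta$ whenever $c$ has margin $\eta$.
\end{theorem}

The rest of this subsection constructs the policy and states the three lemmas on which the theorem rests. The proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Epochs and trials}
The policy runs in epochs $\tau=1,2,4,\dots$. Epoch $\tau$ starts afresh from the prior and returns a decision rule $r_\tau$, whose loss per individual is $\ell_\theta(r_\tau)=P[\ell_\theta(x,r_\tau(x))]$. A \emph{design} is a function $a:\cX\to[0,1]$. A \emph{trial} of $a$ of length $n$ selects each of the next $n$ individuals with probability $a(x)$ and records the outcomes of those selected.

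During epoch $\tau$, an individual is accepted if selected by the current trial or accepted by the previous rule $r_{\tau/2}$, where $r_{1/2}\equiv0$. Only outcomes recorded by trials are used for learning. The expected loss per individual is thus at most $\ell_{\ts}(r_{\tau/2})+\cost_{\ts}(a)$, where
\[
\cost_\theta(a)=P[a\,(c-p_\theta)^+].
\]

Fix an epoch and set
\[
L=\log(3M\tau),\qquad\epsilon=10^{-3},\qquad\beta=20L,\qquad K=\lceil80L/\epsilon\rceil .
\]
Let $n_1$ be the least power of two that is at least $72\beta\tau/\epsilon$, and let $n_2=16n_1$. We assume for now that $\cX$ is finite with $\log|\cX|\lesssim L$. Appendix~\ref{sec:proofs:general} removes this assumption by sampling. Ties are broken in a fixed way.

Information is measured by the squared Hellinger distance
\[
h(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)} .
\]
It satisfies $(p-q)^2\le2h(p,q)\le2$ and increases as $q$ moves away from $p$. For functions $p,q$ on $\cX$, let $H_a(p,q)=P[a\,h(p,q)]$, writing $\theta$ for $p_\theta$ in the arguments. Then $\sqrt{H_a}$ obeys the triangle inequality. A trial of length $n$ is called \emph{accurate} if the maximum likelihood model $\hth$, computed from that trial alone, satisfies $H_a(\hth,\ts)\le\beta/n$.

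\paragraph{The ladder}
Given a belief $\nu$ on $\Theta$ and a \emph{price} of information $\lambda\ge1$, let $g(x)$ be the smallest median of $p_\theta(x)$ under $\nu$. We build a ladder of designs $0=a_0\le a_1\le\dots\le a_J=1$, where $J=\tau|\cX|$. At rung $j$, define the set of models not yet distinguished from $g$, and what an individual would reveal about them:
\[
\cU_j=\{\theta:\tau H_{a_j}(\theta,g)\le\epsilon\},\qquad v_j(x)=\sum_{\theta\in\cU_j}\nu(\theta)\,h(p_\theta(x),g(x)).
\]
Among the $x$ with $a_j(x)<1$, let $x^{(j)}$ maximize the \emph{index}
\begin{equation}\label{eqn:index}
g(x)+\sqrt{v_j(x)}+\lambda v_j(x),
\end{equation}
and obtain $a_{j+1}$ by adding $1/\tau$ to $a_j(x^{(j)})$.

The ladder does not depend on $c$. The cost determines only the last affordable rung $j(c)$, defined as the first $j$ at which the maximal index is below $c$, or $J$ if there is none. Write $a^c,\cU,v$ for $a_{j(c)},\cU_{j(c)},v_{j(c)}$. By construction,
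\begin{equation}\label{eqn:dual}
c-g(x)>\sqrt{v(x)}+\lambda v(x)\qquad\text{whenever }a^c(x)<1 .
\end{equation}
The first lemma says that affordable rungs supply information at price about $\lambda$, plus a surcharge that is small for most $c$.

\begin{lemma}\label{lem:cost}
For each $\nu$, $\lambda$ and $\theta$, there is a function $e\ge0$ with $\int_0^1e(c)\,dc\lesssim L$ such that, for all $c$ and all $j\le j(c)$,
\[
\cost_\theta(a_j)\lesssim\bigl(\lambda+e(c)\bigr)\bigl(1/\tau+H_{a_j}(\theta,g)\bigr).
\]
If $c$ has margin $\eta$, then $e(c)\lesssim L/\eta$.
\end{lemma}

\paragraph{The audit}
Once the affordable rungs have little left to reveal, the optimal regret can be bounded below by a static problem. For a design $b$, define
\begin{align*}
\Phi_\theta(b)&=\tau P\Bigl[|p_\theta-c|\,\Bigl(|b-\ones(p_\theta>c)|-\tfrac18-12\tau H_b(\theta,g)\Bigr)^+\Bigr],\\
\Phi(b)&=\tau P[b\,(c-g)^+]+\sum_\theta\nu(\theta)\Phi_\theta(b).
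\end{align*}
The term $\Phi_\theta$ charges $b$ for its wrong decisions under $\theta$, unless $b$ would distinguish $\theta$ from $g$. Since $H_b$ is linear in $b$, minimizing $\Phi$ is a linear program.

\begin{lemma}\label{lem:lower}
If $\nu(\cU)\ge1-\epsilon$, then every policy $\Pi$ satisfies
\[
\min\bigl\{\lambda,\ \min_b\Phi(b)\bigr\}\lesssim\sum_\theta\nu(\theta)R_\tau(\Pi,\theta).
\]
\end{lemma}

An \emph{audit} of $\nu$ computes a minimizer $b$ of $\Phi$, and fails at once if $\Phi(b)>\lambda$. Otherwise it runs a trial of $b$ of length $n_1$. If $\tau H_b(\hth,g)\le1/200$, it returns the rule $\ones(b\ge1/2)$. If not, it fails.

\paragraph{Updating the belief}
It remains to reach a belief to which Lemma~\ref{lem:lower} applies. Let $D(a,\theta)$ be the smallest $D\ge0$ such that
\[
\nu\{\theta':H_a(\theta,\theta')>D\}\le\epsilon .
\]
A \emph{probe} of $a$ with cap $\bar n$ runs trials of $a$ of lengths $n=1,2,4,\dots,\bar n$. It stops and reports \emph{informative} as soon as $nD(a,\hth)\ge4\beta$, and reports \emph{quiet} if this never happens.

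The \emph{full search} looks for the first informative rung by bisection. It starts from $(j_-,j_+)=(0,J)$. While $j_+-j_->1$, it probes rung $\lfloor(j_-+j_+)/2\rfloor$ with cap $n_2$, and this rung replaces $j_+$ if informative and $j_-$ if quiet. The output is $j_+$. The \emph{restricted search} is the same, except that rungs $j\ge j(c)$ are declared informative without being probed. Only the restricted search is run on real individuals.

An \emph{attempt} at price $\lambda$ starts from $\nu=\mu$ and repeats the following phase at most $K$ times.
\begin{enumerate}
\item Build the ladder and probe $a^c$ with cap $n_1$. If the probe is quiet, audit $\nu$ and end the attempt with the result of the audit.
\item Otherwise run the restricted search, with output $j$, and then a trial of $a_j$ of length $n_2$.
\item For each $\theta$, simulate the full search $\lceil Je^{40L}\rceil$ times with $\theta$ as the true model, and let $Q_\theta$ be the empirical distribution of its output. Multiply $\nu(\theta)$ by $Q_\theta(j)$ and by the likelihood of the last trial in step 2, and normalize.
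\end{enumerate}
The attempt also fails if it runs out of phases or all weights vanish.

Step 3 discards the outcomes seen during probes, because these depend on $c$. The first informative rung does not, and this leads to the key lemma.

\begin{lemma}\label{lem:common}
For each $\lambda$ there is a random sequence $(\ts,\nu_0,\dots,\nu_{K-1})$, whose law does not depend on $c$, with $\ts\sim\mu$ and $\Pr(\ts=\theta\mid\nu_k)=\nu_k(\theta)$. For every $c$, the attempt can be coupled to this sequence so that the following hold except with probability $O(e^{-15L})$.
\begin{enumerate}
\item[(i)] For some $k<K$, the attempt passes through $\nu_0,\dots,\nu_k$ and audits $\nu_k$. At that point $\nu_k(\cU)\ge1-\epsilon$ and $\ts\in\cU$, and the trial in the audit, if run, is accurate.
\item[(ii)] Each probe, and each final trial in step 2, uses a rung $j\le j(c)$ for a total of $n$ individuals, where $n\,(1/\tau+H_{a_j}(\ts,g))\lesssim L$.
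\end{enumerate}
\end{lemma}

Finally, epoch $\tau$ makes attempts at prices $\lambda=1,2,4,\dots,\tau$ until one returns a rule, which becomes $r_\tau$. If all fail, then $r_\tau\equiv0$. There are $O(L)$ prices, $O(L)$ phases per attempt and $O(L)$ probes per phase, each of length $O(L\tau)$. The epoch is padded to a fixed length between $\tau$ and $O(L^4\tau)$. All computations take time polynomial in $M$ and $\tau$.

The lemmas combine as follows. By Lemma~\ref{lem:lower}, the optimal regret pays both for the loss of the returned rule and for the price increases caused by failed audits. By Lemma~\ref{lem:common}, only $K$ beliefs per attempt arise across all costs, so the surcharges in Lemma~\ref{lem:cost} can be summed and then integrated over $c$.

\subsection{Exceptional costs and lower bounds}
\label{sec:hard}

For the lower bounds, $\cX$ is finite and the instance is given as explicit tables. Let $Z=M|\cX|T$. A policy is \emph{efficient} if it is implemented by a randomized algorithm that handles the first $N$ individuals in time polynomial in $N$, $Z$ and the input length.

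\begin{theorem}\label{thm:hard}
Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\begin{enumerate}
\item[(a)] For $c=1/2$ and any $\delta\in(0,1)$, no efficient policy achieves $R_\gamma(\Pi)\le2^{(\log Z)^{1-\delta}}(R_\gamma^*(c)+1)$ on all instances.
\item[(b)] There is $\kappa>0$ such that, for every rational $c\in[1/3,2/3]$, no efficient policy achieves $R_\gamma(\Pi)\le\kappa\log Z\cdot R_\gamma^*(c)+Z^\kappa$ on all instances. The same hard instances serve for all these costs.
\end{enumerate}
\end{theorem}

Part (a) shows that $A(c)$ in Theorem~\ref{thm:main} cannot be replaced by a constant. Its proof uses individuals who exactly break even under the most likely model. Their outcomes are free to collect, but only after certain other models have been ruled out. This creates AND/OR precedence constraints among pieces of information, like those in \cite{goldwasser}.

\section{Discussion}
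\label{sec:discuss}

Theorems~\ref{thm:main} and \ref{thm:hard} determine how well the general selective labels problem can be approximated at typical costs, up to the power of the logarithm. They also bear on two questions raised in \cite{wei20}. One is whether features can be handled by combining a point estimate with a measure of confidence. The index \eqref{eqn:index} has this form, with confidence measured by what an individual reveals about models that the rest of the design leaves unresolved. The audit supplements the index by attending to unlikely models with large stakes. The other question is how to choose among the many policies that maximize long-run average reward. Theorem~\ref{thm:main} supplies one that is competitive at every finite horizon.

The exponent $7$ and the constants have not been optimized, and the policy is not proposed for use as it stands. Its running time is polynomial in $M$, so it suits model classes that can be enumerated. It would be valuable to obtain a similar guarantee from a posterior sampling oracle. The policy also randomizes. Its coins can be fixed in advance without increasing regret at a given horizon, but like individuals may still be treated differently at different times. Fairness constraints have not been considered.

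\clearpage
\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:cost}}

For step $s$ of the ladder, let $P_s$, $g_s$, $p_s$ and $w_s$ be the values at $x^{(s)}$ of $P$, $g$, $p_\theta$ and $v_s$. Let $F_s=\tau H_{a_s}(\theta,g)$. Then
\[
F_{s+1}-F_s=P_s\,h(p_s,g_s)\le1,\qquad\tau\cost_\theta(a_j)=\sum_{s<j}P_s(c-p_s)^+ .
\]
A model contributes to $w_s$ only while its own $F_s$ is at most $\epsilon$, and its increments over those steps total at most $1+\epsilon$. Averaging over $\nu$ gives
\begin{equation}\label{eqn:budget}
\sum_{s<J}P_sw_s\le2 .
\end{equation}

For $u\ge0$, let $m_s(u)=u\,\ones(|c-g_s|\le u)$, regarded as a function of $c$. Its integral is at most $2u^2$. If $c$ has margin $\eta$, then $m_s(u)\le u^2/\eta$, because $g_s$ is the value of some model.

Considering whether $c-g_s$ lies above, within or below the interval $[-|p_s-g_s|,|p_s-g_s|]$ shows that
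\[
(c-p_s)^+\le2(c-g_s)^++2m_s(|p_s-g_s|).
\]
For $s<j(c)$ we have $c-g_s\le\sqrt{w_s}+\lambda w_s$. Considering whether $c-g_s>2\sqrt{w_s}$ then shows that
\[
(c-g_s)^+\le2\lambda w_s+m_s(2\sqrt{w_s}).
\]
Define
\[
e(c)=\sum_{s<J}P_s\left(m_s(2\sqrt{w_s})+\frac{m_s(|p_s-g_s|)}{1+F_{s+1}}\right).
\]
Since $F_{s+1}\le F_j$ for $s<j$, the two inequalities and \eqref{eqn:budget} give $\tau\cost_\theta(a_j)\le8\lambda+2(1+F_j)e(c)$ for $j\le j(c)$. This implies the claimed cost bound. Both bounds on $e$ follow from the properties of $m_s$ together with
\[
\sum_{s<J}P_s\left(4w_s+\frac{(p_s-g_s)^2}{1+F_{s+1}}\right)\le8+2\sum_{s<J}\frac{F_{s+1}-F_s}{1+F_{s+1}}\le8+2\log(1+\tau).
\]

\subsection{Proof of Lemma~\ref{lem:lower}}

Let $\bar R=\sum_\theta\nu(\theta)R_\tau(\Pi,\theta)$. We may assume that $\bar R\le\lambda/20000$, and will find a design with $\Phi(b)\le20\bar R$.

Run $\Pi$ on $\tau$ individuals in a fictitious population whose success probability is $g$, defining $\Pi$ arbitrarily on histories that no model can produce. Probabilities and expectations in this proof refer to that population. Let $\Lambda_i(\theta)$ be the likelihood ratio of $p_\theta$ to $g$ for the outcomes observed before individual $i$. Call $\theta$ \emph{alive} at time $i$ if $|\sqrt{\Lambda_{i'}(\theta)}-1|\le1/2$ for all $i'\le i$. A change of measure gives
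\begin{equation}\label{eqn:change}
R_\tau(\Pi,\theta)\ge\sum_{i<\tau}\E[\Lambda_i(\theta)\ell_\theta(x_i,t_i)]\ge\frac14\sum_{i<\tau}\E[\ones(\theta\text{ alive at }i)\,\ell_\theta(x_i,t_i)].
\end{equation}
Let $\sigma$ be the first $i<\tau$ at which the alive models have $\nu$-mass below $3/4$, or $\tau$ if there is none. Define
\[
b(x)=\frac1\tau\sum_{i<\tau}\Pr(i<\sigma,\ t_i=1\mid x_i=x).
\]

For $i<\sigma$, the alive models with $p_\theta(x_i)\le g(x_i)$ have mass at least $1/4$, because $g$ is a median. Each of them loses at least $(c-g(x_i))^+$ from an acceptance. Hence \eqref{eqn:change} implies
\begin{equation}\label{eqn:first}
\tau P[b\,(c-g)^+]\le16\bar R .
\end{equation}

Next let $\delta_\theta$ be the probability that $\theta$ is not alive at time $\sigma$. Let $\zeta$ be the earlier of $\sigma$ and the first time that $\theta$ is not alive. The process $\Lambda_i=\Lambda_i(\theta)$ is a supermartingale. Given the past, $x_i$ and $t_i$, the mean of $\sqrt{\Lambda_{i+1}}$ is $\sqrt{\Lambda_i}\,(1-t_ih(p_\theta(x_i),g(x_i)))$. Since $\sqrt{\Lambda_i}\le3/2$ for $i<\zeta$,
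\begin{equation}\label{eqn:death}
\frac{\delta_\theta}4\le\E\bigl(1-\sqrt{\Lambda_\zeta}\bigr)^2\le2-2\E\sqrt{\Lambda_\zeta}\le3\,\E\sum_{i<\sigma}t_i\,h(p_\theta(x_i),g(x_i))=3\tau H_b(\theta,g).
\end{equation}
Using $b\le a^c+(b-a^c)^+$, then \eqref{eqn:dual} and \eqref{eqn:first},
\[
\sum_{\theta\in\cU}\nu(\theta)\,\tau H_b(\theta,g)\le\epsilon+\tau P[(b-a^c)^+v]\le\epsilon+16\bar R/\lambda .
\]
The models outside $\cU$ have mass at most $\epsilon$, so Markov's inequality yields
\[
\Pr(\sigma<\tau)\le4\sum_\theta\nu(\theta)\delta_\theta\le52\epsilon+768\bar R/\lambda\le1/8 .
\]

Finally, fix $\theta$ and $x$. The events $\{i<\sigma\}$ and $\{\theta\text{ alive at }i\}$ are determined before $x_i$ is drawn. Therefore
\[
\frac1\tau\sum_{i<\tau}\Pr\bigl(\theta\text{ alive at }i,\ t_i\ne\ones(p_\theta(x)>c)\bigm|x_i=x\bigr)\ge|b(x)-\ones(p_\theta(x)>c)|-\Pr(\sigma<\tau)-\delta_\theta .
\]
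The left-hand side is non-negative, and each wrong decision loses $|p_\theta(x)-c|$. Thus \eqref{eqn:change} and \eqref{eqn:death} give $\Phi_\theta(b)\le4R_\tau(\Pi,\theta)$. Together with \eqref{eqn:first}, this shows that $\Phi(b)\le20\bar R$.

\subsection{Proof of Lemma~\ref{lem:common}}

\emph{Trials and probes.} In a trial of $a$ of length $n$, the likelihood ratio $\Lambda_\theta$ of $\theta$ to $\ts$ satisfies
\begin{equation}\label{eqn:affinity}
\E\bigl[\sqrt{\Lambda_\theta}\bigm|\ts\bigr]=(1-H_a(\theta,\ts))^n\le e^{-nH_a(\theta,\ts)} .
\end{equation}
Since $\Lambda_{\hth}\ge1$, a trial is inaccurate with probability at most $Me^{-\beta}\le e^{-19L}$.

Write $D(a)=D(a,\ts)$, which is non-decreasing in $a$ and at most $1$. After an accurate trial, the triangle inequality gives $|\sqrt{D(a,\hth)}-\sqrt{D(a)}|\le\sqrt{\beta/n}$. If the probe reports informative at this trial, then $nD(a)\ge\beta$. If it does not, then $nD(a)<9\beta$. A probe with cap $\bar n$ and accurate trials therefore satisfies
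\begin{equation}\label{eqn:probe}
\text{informative}\ \Rightarrow\ D(a)\ge\frac\beta{\bar n},\qquad\text{quiet}\ \Rightarrow\ D(a)<\frac{9\beta}{\bar n},\qquad\text{total length}\le\min\Bigl\{2\bar n,\frac{36\beta}{D(a)}\Bigr\}.
\end{equation}

The set $S=\{\theta:H_a(\theta,\ts)\le D(a)\}$ has mass at least $1-\epsilon$. For each $x$, the models in $S$ for which $g(x)$ lies weakly between $p_\theta(x)$ and $p_{\ts}(x)$ have mass at least $1/2-\epsilon$. Hence
\[
(1/2-\epsilon)\,H_a(\ts,g)\le\sum_{\theta\in S}\nu(\theta)H_a(\theta,\ts)\le D(a).
\]
With the triangle inequality, this gives
\begin{equation}\label{eqn:median}
H_a(\ts,g)\le3D(a),\qquad H_a(\theta,g)\le8D(a)\quad\text{for }\theta\in S .
\end{equation}

\emph{The common sequence.} Draw $\ts\sim\mu$ and let $\nu_0=\mu$. Given $\nu_k$, build its ladder and simulate the distributions $Q_\theta$. Draw $j_k$ from $Q_{\ts}$, run a trial of $a_{j_k}$ of length $n_2$, and obtain $\nu_{k+1}$ by the update in step 3. Nothing here involves $c$. The update is exactly Bayes' rule for this experiment, so $\Pr(\ts=\theta\mid\nu_k)=\nu_k(\theta)$.

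Let $I_k$ be the event that $n_2D(a_{j_k})\ge\beta$, with $D$ computed from $\nu_k$. We claim that
\begin{equation}\label{eqn:progress}
\Pr(I_0\cap\dots\cap I_{K-1})\le e^{-19L}.
\end{equation}
Put $W_k=\nu_k(\ts)^{-1/2}$, and condition on $\ts$, the past and the current $Q_\theta$. Then
\[
\frac{W_{k+1}}{W_k}=\Bigl(\sum_\theta\nu_k(\theta)\rho_\theta\Lambda_\theta\Bigr)^{1/2},\qquad\rho_\theta=\frac{Q_\theta(j_k)}{Q_{\ts}(j_k)},
\]
where $\E[\rho_\theta]\le1$ and $\E[\Lambda_\theta\mid j_k]\le1$. Let $j^\circ$ be the first rung with $n_2D(a_{j^\circ})\ge\beta$; if there is none, $I_k$ cannot occur. By the definition of $D$, the models with $n_2H_{a_{j^\circ}}(\theta,\ts)\ge\beta$ have mass greater than $\epsilon$. On $I_k$ we have $j_k\ge j^\circ$, so \eqref{eqn:affinity} gives $\E[\sqrt{\rho_\theta\Lambda_\theta}\,\ones(I_k)]\le e^{-\beta}$ for each of them. Separating these terms by subadditivity of the square root, and applying Jensen's inequality to the rest,
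\[
\E\Bigl[\frac{W_{k+1}}{W_k}\ones(I_k)\Bigr]\le\sqrt{1-\epsilon}+Me^{-\beta}\le1-\epsilon/4 .
\]
Since $W_K\ge1$ and $\E W_0\le\sqrt M$, the probability in \eqref{eqn:progress} is at most $\sqrt M(1-\epsilon/4)^K\le e^{-19L}$.

\emph{The coupling.} In each phase of the common sequence, also run a full search on fresh individuals under $\ts$. The expected total variation distance between the law of its output and $Q_{\ts}$ is at most $(J/\lceil Je^{40L}\rceil)^{1/2}\le e^{-20L}$. Its output can therefore be coupled to equal $j_k$ except with that probability.

For as long as the attempt at cost $c$ has the same belief and search output as the common sequence, give it the same simulations, the same data in the search probes that it runs, and the same final trial in step 2. Give it fresh data everywhere else. This preserves the law of the attempt, because individuals are independent and identically distributed given $\ts$. There are $O(L^3)$ trials in all. So except with probability $O(e^{-15L})$, every trial is accurate, every full search outputs $j_k$, and some $I_k$ fails. We work on this event.

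Suppose that the attempt is at $\nu_k$ and its probe in step 1 is informative. By \eqref{eqn:probe}, $j(c)\ge1$ and
\[
D(a_j)\ge\beta/n_1>9\beta/n_2\qquad\text{for all }j\ge j(c).
\]
The full search thus finds every such rung that it probes to be informative, which is what the restricted search assumes. The two searches have the same output $j_k\le j(c)$, and the attempt moves to $\nu_{k+1}$. Either $j_k=j(c)$ or rung $j_k$ was reported informative, so $I_k$ holds.

Since some $I_k$ fails, the attempt must reach a quiet probe in step 1. At that point $8D(a^c)<72\beta/n_1\le\epsilon/\tau$, and \eqref{eqn:median} gives $\ts\in\cU$ and $\nu_k(\cU)\ge1-\epsilon$. This proves (i).

For probes, (ii) follows from \eqref{eqn:probe} and \eqref{eqn:median}. For the final trial in step 2, rung $j_k-1$ is either $0$ or was reported quiet. One step of the ladder increases $H_a$, and hence $D(a)$, by at most $1/\tau$. Therefore $D(a_{j_k})\le9\beta/n_2+1/\tau\le2/\tau$, and (ii) follows from \eqref{eqn:median} and $n_2\lesssim L\tau$.

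\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofs:main}

\emph{One audit.} Fix $c$, $\lambda$ and a belief with $\nu(\cU)\ge1-\epsilon$. Let $b$ be the minimizer used by the audit, and put $b'=(b-a^c)^+$. If $\Phi(b)>\lambda$, define $\phi\equiv\lambda$. Otherwise define
\[
\phi(\theta)=8\Phi_\theta(b)+\ones(\theta\in\cU)\Bigl(\lambda\,\ones\bigl(\tau H_{b'}(\theta,g)\ge\epsilon\bigr)+\tau\cost_\theta(b')\Bigr).
\]
For beliefs with $\nu(\cU)<1-\epsilon$, set $\phi\equiv0$.

On the support of $b'$, inequality \eqref{eqn:dual} gives $\lambda v\le c-g$. With the Cauchy--Schwarz inequality it also gives
\[
\sum_{\theta\in\cU}\nu(\theta)(c-p_\theta)^+\le c-g+\sqrt{2v}\le3(c-g).
\]
When $\Phi(b)\le\lambda$, the three terms of $\phi$ therefore have $\nu$-means at most $8\Phi(b)$, $\Phi(b)/\epsilon$ and $3\Phi(b)$. By Lemma~\ref{lem:lower}, in all cases and for every policy $\Pi$,
\begin{equation}\label{eqn:phi}
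\sum_\theta\nu(\theta)\phi(\theta)\lesssim\sum_\theta\nu(\theta)R_\tau(\Pi,\theta).
\end{equation}

Under conclusion (i) of Lemma~\ref{lem:common}, $\phi(\ts)$ controls the audit in three ways.
\begin{itemize}
\item If the audit returns a rule $r$, then $\tau H_b(\ts,g)\le1/100+\epsilon/36\le1/48$. Wherever $r$ decides wrongly, $|b-\ones(p_{\ts}>c)|\ge1/2$, so the positive part in $\Phi_{\ts}$ is at least $1/8$. Hence $\tau\ell_{\ts}(r)\le\phi(\ts)$.
\item If the audit fails, then $\lambda\le\phi(\ts)$. This is immediate when $\Phi(b)>\lambda$. Otherwise $\tau H_b(\ts,g)\ge1/400-\epsilon/72\ge2\epsilon$, and $\ts\in\cU$ gives $\tau H_{b'}(\ts,g)\ge\epsilon$.
\item If the trial is run, then $n_1\cost_{\ts}(b)\lesssim L(\lambda+e(c)+\phi(\ts))$. This follows from $b\le a^c+b'$ and Lemma~\ref{lem:cost} with $\theta=\ts$.
\end{itemize}

\emph{One epoch.} Given $\ts$, generate the attempts at all prices independently, whether or not they are reached, each coupled to its common sequence. Let $\phi_{\lambda,k}$ be the function $\phi$ for the $k$th belief at price $\lambda$. Let $e_{\lambda,k}$ be the function of Lemma~\ref{lem:cost} for that belief and $\theta=\ts$. Put
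\[
\Psi=\sum_{\lambda,k}\phi_{\lambda,k}(\ts),\qquad A_\tau(c)=1+L^{-3}\sum_{\lambda,k}\E\,e_{\lambda,k}(c).
\]
Each sum has $O(L^2)$ terms. Since $\nu_k$ is the conditional law of $\ts$ and $\E\nu_k=\mu$, inequality \eqref{eqn:phi} gives
\[
\E\Psi\lesssim L^2R_\tau^*(c).
\]
Since the law of the common sequence does not depend on $c$, Fubini's theorem and Lemma~\ref{lem:cost} give $\int_0^1A_\tau(c)\,dc\lesssim1$. Likewise $A_\tau(c)\lesssim1/\eta$ if $c$ has margin $\eta$.

Suppose that the conclusions of Lemma~\ref{lem:common} hold at every price. A price $2\lambda$ is reached only after a failure at $\lambda$, so the prices reached sum to at most $1+2\Psi$. Also $\tau\ell_{\ts}(r_\tau)\le\Psi$. This includes the case in which all attempts fail, because the last price is $\tau$.

Charge each trial $n\cost_{\ts}(a)$, its conditional expected cost. A phase has $O(L)$ probes. By Lemma~\ref{lem:cost}, conclusion (ii) and the bound for the audit, the total charge is at most a constant times
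\[
L^3(1+\Psi)+L^2\sum_{\lambda,k}e_{\lambda,k}(c).
\]
The remaining event has probability $O(Le^{-15L})$ and the epoch has length $O(L^4\tau)$, so that event contributes $O(1)$. We conclude that
\begin{equation}\label{eqn:epoch}
\tau\,\E\ell_{\ts}(r_\tau)\lesssim L^2R_\tau^*(c)+1,\qquad\E[\text{cost of trials}]\lesssim L^5\bigl(R_\tau^*(c)+A_\tau(c)\bigr).
\end{equation}
Appendix~\ref{sec:proofs:general} establishes \eqref{eqn:epoch} for arbitrary $\cX$.

\emph{All epochs.} Write $L_\tau=\log(3M\tau)$. Apply the first bound in \eqref{eqn:epoch} to $r_{\tau/2}$ and the second to the current trials, noting that $R_N^*$ is non-decreasing in $N$. The regret incurred in epoch $\tau$ is then $\lesssim L_\tau^6R_\tau^*(c)+L_\tau^5A_\tau(c)$. For $\tau=1$ this holds simply by the length of the epoch. Only epochs with $\tau\le N$ meet the first $N$ individuals, so
\[
R_N(\Pi_c)\lesssim L_N^7\Bigl(R_N^*(c)+\sum_{\tau=1,2,4,\dots}L_\tau^{-2}A_\tau(c)\Bigr).
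\]
Since $\sum_\tau L_\tau^{-2}\lesssim1$, a suitable constant multiple of the last sum serves as $A(c)$.

For discounted regret, use the identity $R_\gamma(\Pi)=(1-\gamma)\sum_{N\ge1}\gamma^{N-1}R_N(\Pi)$. It implies that $(1-\gamma)\sum_N\gamma^{N-1}R_N^*(c)\le R_\gamma^*(c)$. For $N\le T^2$, apply the bound above with $L_N\le2L_T$. The terms with $N>T^2$ total at most $e^{-T}(T^2+T)\lesssim1\lesssim A(c)$. This completes the proof.

\subsection{Arbitrary feature spaces}
\label{sec:proofs:general}

Fix an epoch and let $\xi=e^{-10L}/n_2$. Let $u(x)\in[0,1]^d$ list the numbers $h(p_\theta(x),p_{\theta'}(x))$, $(c'-p_\theta(x))^+$ and $(p_\theta(x)-c')^+$, for all $\theta,\theta'$ and all $c'$ in a grid of mesh $\xi$ in $[0,1]$. Draw $m$ unlabelled points from $P$, with empirical distribution $\hat P$.

Halfspaces through the origin in $\mathbb R^d$ have VC dimension $d$. By uniform convergence, we can take $m\ge\tau^3$ polynomial in $M$ and $\tau$ so that the following holds with probability at least $1-\xi$. For $f\equiv1$ and for every $f$ of the form $\ones(w\cdot u(x)>0)$, the vectors $P[fu]$ and $\hat P[fu]$ agree to within $\xi$ in each coordinate.

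Carry out all computations of the epoch on the finite population $\hat P$. Whenever a design or rule $a$ on the sample is to be applied to individuals from $P$, real or simulated, extend it to $\cX$ as follows. A linear function $w\cdot\hat P[fu]$ is maximized over designs $f$ by $\ones(w\cdot u>0)$. Hence $O(d/\xi^2)$ Frank--Wolfe steps on the squared distance produce a convex combination $\tilde a$ of such indicators with $\|\hat P[\tilde au]-\hat P[au]\|_2\le\xi$. The function $\tilde a$ is defined on all of $\cX$, and $P[\tilde au]$ is within $2\xi$ of $\hat P[au]$ in each coordinate. The map $a\mapsto\tilde a$ does not depend on $c$.

Condition on a sample with the stated property; the others contribute $O(1)$. The sample is independent of $\ts$, and the common sequence is still an exact sequence of posteriors that does not involve $c$. The distribution of actual arrivals enters the estimates in only two places. The upper bound in \eqref{eqn:affinity}, with $H_a$ now computed under $\hat P$, is multiplied by at most $e^{2n_2\xi}\le2$, which merely doubles the terms $Me^{-\beta}$. Expected costs and losses change by $O(\xi)$ per individual, and so by $O(1)$ in total.

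Thus \eqref{eqn:epoch} holds with $R_\tau^*(c)$ replaced by the regret, on the population $\hat P$, of any fixed policy $\Pi$. Now $\tau$ draws from the sample have distinct indices except with probability $\tau^2/m$, and in that case they are independent draws from $P$. So the mean of this regret over the sample is at most $R_\tau(\Pi)+\tau^3/m\le R_\tau(\Pi)+1$. Averaging over the sample, in the definition of $A_\tau$ as well, gives \eqref{eqn:epoch}.

\subsection{Proof of Theorem~\ref{thm:hard}}

In both parts $\gamma=1-1/T$, so that $R_T(\Pi)\le4R_\gamma(\Pi)$. The regret of an efficient policy can be estimated to within $1$ in randomized polynomial time by simulation. It therefore suffices to tie $R_\gamma^*$ to a quantity that is hard to approximate. Throughout, $n$ is sufficiently large.

\emph{Part (a).} Consider a monotone formula of size at most $n$ that is an AND of clauses, each clause an OR of terms, and each term an AND of variables. Let $w\in[1,n]$ be the least number of true variables in a satisfying assignment. Dinur and Safra \cite{dinur} showed that, for every $\delta'>0$, it is NP-hard to approximate $w$ within a factor $2^{(\log n)^{1-\delta'}}$. We construct an instance with $Z=n^{O(1)}$ and
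\begin{equation}\label{eqn:sandwich}
w\lesssim R_\gamma^*(1/2)\lesssim w\log n ,
\end{equation}
which proves (a) on taking $\delta'=\delta/2$.

Regard terms in different clauses as distinct. There is a feature value $z_v$ for each variable $v$ and a value $x_e$ for each term $e$. Dummy values bring the total to $2n$, and $P$ is uniform. Set $\alpha=n^{-9}$ and $T=n^{40}$. The models are as follows.
\begin{itemize}
\item The null model has success probability $0$ at every $z_v$ and $1/2$ elsewhere.
\item For each variable $v$, a model of prior $1/(4n)$ differs from the null by having success probability $1/2$ at $z_v$, and $1/2-\alpha$ at the terms containing $v$.
\item For each clause, a model of prior $n^{-21}$ differs from the null by having success probability $1/2+\alpha$ at the terms of that clause.
\end{itemize}
The null has the remaining prior mass, which exceeds $1/2$.

For the upper bound, take a satisfying set $S$ of $w$ variables, and choose in each clause a term contained in $S$. During the first $n^{20}$ arrivals, accept only the first $\lceil\log_2T\rceil$ occurrences of each $z_v$ with $v\in S$. If any succeeds, a variable model is true, and rejecting everyone thereafter loses nothing. Otherwise accept only the chosen terms during the next $n^{20}$ arrivals. From then on, accept the terms of exactly those clauses whose chosen term had success frequency above $(1+\alpha)/2$.

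The values $z_v$ cost $O(w\log n)$. The clause models have total prior at most $n^{-20}$, so they contribute $O(1)$ during the first two stages. The model of a variable in $S$ is missed with probability $O(1/T)$, and the model of a variable outside $S$ loses nothing on the chosen terms. Except with probability $e^{-\Omega(n)}$, each chosen term is seen at least $n^{19}/4$ times and its frequency is within $\alpha/2$ of its mean, in which case the last stage loses nothing. Discounted regret never exceeds $T$, so the upper bound in \eqref{eqn:sandwich} follows.

For the lower bound, fix any policy and consider the first $T$ arrivals. For a variable $v$, let $B_v$ be the event that the policy accepts $n^{14}$ occurrences of terms containing $v$ before it accepts any $z_v$. For a clause $f$, let $B_f$ be the event that it accepts fewer than $n^{15}$ occurrences of terms of $f$. Each of these events is decided after at most $n^{15}$ outcomes whose law differs between the null and the corresponding model, and those outcomes have means $1/2$ and $1/2\pm\alpha$. By Pinsker's inequality, its probabilities under the two models differ by $O(\alpha n^{15/2})=O(n^{-3/2})$.

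If some $B_v$ has null probability at least $1/(4n)$, then the model of $v$ contributes
\[
R_T\gtrsim n^{-1}\cdot n^{-1}\cdot\alpha n^{14}=n^3 .
\]
Suppose instead that some $B_f$ has null probability at least $1/(4n)$. Terms of $f$ arrive at least $T/(4n)$ times except with exponentially small probability, so the model of $f$ contributes
\[
R_T\gtrsim n^{-21}\cdot n^{-1}\cdot\alpha\,\bigl(T/(4n)-n^{15}\bigr)\gtrsim n^8 .
\]
In the remaining case, with null probability at least $1/2$ none of the events occurs. Every clause then has a term that was accepted at least $n^{14}$ times, and $z_v$ was accepted for every variable of that term. These variables satisfy the formula, so there are at least $w$ of them. Each such acceptance loses $1/2$ under the null, and hence $R_T\ge w/8$. This proves \eqref{eqn:sandwich}.

\emph{Part (b).} For some $\kappa_0>0$, it is NP-hard to approximate within $\kappa_0\log n$ the size $w$ of a minimum set cover, in instances with at most $n$ elements and $n$ sets \cite{raz}. Taking disjoint copies, and halving $\kappa_0$, we may assume that $w\ge\sqrt n$. Let the feature values be the sets, with $P$ uniform and $T=n^8$. For each element there is a model of prior $n^{-4}$, with success probability $1$ at the sets containing that element and $0$ elsewhere. The null model, identically $0$, has the remaining mass. Let $c\in[1/3,2/3]$.

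One policy accepts each set of a minimum cover once. If it sees a success, it tries every set once and from then on accepts those that succeeded. Under the null it loses at most $w$. Under any other model it stops losing after $O(n\log n)$ arrivals in expectation, and these models have total prior at most $n^{-3}$. Hence $R_\gamma^*(c)\le w+1$.

Conversely, fix any policy. Suppose that, with null probability at least $1/(2n)$, a given element lies in no set accepted during the first $T$ arrivals. This event has the same probability under the model of that element, which therefore contributes $R_T\gtrsim n^{-4}\cdot n^{-1}\cdot T/n=n^2$. If there is no such element, then the accepted sets form a cover with null probability at least $1/2$, and $R_T\ge cw/4$.

Thus $R_\gamma^*(c)$ is within a constant factor of $w$, uniformly in $c$. Since $Z\le n^{11}$, we have $Z^\kappa\le w$ for $\kappa\le1/22$. For sufficiently small $\kappa$, a policy as in (b) would therefore approximate $w$ within a factor smaller than $\kappa_0\log n$, which proves (b).

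\end{document}
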